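# Learning From the Simplest Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithms of Li and Vitányi for learning under the universal distribution **m** exploit the fact that a modest sample contains every example of low Kolmogorov complexity. We ask what can be learned from those examples alone. If a teacher labels the $N$ examples of least complexity, how large can the **m**-error of a consistent hypothesis be? For every class with a decidable consistency problem and finite VC dimension it is $O(\log^3N/N)$, however complex the target. The exponent 3 is optimal, already in dimension at most two. Thus the simplest examples can be strictly worse than random ones. For finite Littlestone dimension the optimal exponent is 1, and for infinite VC dimension there is no recursive rate.

We also obtain a coding theorem for the concepts of such a VC class. A concept of universal probability $2^{-k}$ contains an example of complexity at most $k+(4+o(1))\log k$, and the constant 4 is optimal.

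The lower bounds come from a combinatorial theorem. An $\varepsilon$-net that is maintained for a growing distribution, and never drops a point, needs $\Theta(\varepsilon^{-1}\log^3\varepsilon^{-1})$ points in the worst case.

## 1. Introduction

Li and Vitányi [LV] introduced learning under the universal distribution **m**, which gives an example $x$ of prefix complexity $K(x)$ probability about $2^{-K(x)}$. Small error under **m** implies small error under every simple distribution, that is, every distribution dominated by an enumerable one. One of their motives was that a good teacher begins with the simple examples. Their algorithms, and later ones such as that of [PH], wait until all examples of logarithmic complexity have appeared.

Two things stand between these results and the claim that simple examples are good examples.

(1) The simple examples are used to identify targets of a special form, such as simple DNF or simple automata. It is not clear what they reveal about a target of arbitrary complexity.

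(2) The simple examples miss much of the probability. It is shown in [LV] that the mass outside a polynomial sample is far from polynomially small. A hypothesis could be right on all simple examples and wrong on that mass.

### 1.1. A New Question

Let $S_N$ consist of the $N$ examples of least complexity. For a concept class $C$ put

$$e_C(N)=\sup\{\mathbf m(c\,\Delta\, c'):\ c,c'\in C,\ c\cap S_N=c'\cap S_N\}.$$

A pupil who sees the labels of $S_N$ and picks a consistent concept has error at most $e_C(N)$. By the triangle inequality, no pupil can guarantee error below $e_C(N)/2$. So $e_C$ is the learning curve of the teacher who starts with the simplest examples. *How fast does it go to zero?*

The benchmark is a random sample of size $N$. In finite VC dimension, every consistent hypothesis then has error $O(\log N/N)$ with high probability [BEHW], and the best learner has expected error $O(1/N)$ [HLW].

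There is a companion question about one concept. For a nonempty set $c$ put

$$\kappa(c)=-\log\mathbf m(c),\qquad K_{\min}(c)=\min_{x\in c}K(x).$$

In [LV], $\kappa(c)$ serves as the complexity of the set $c$. For singletons, Levin's coding theorem says that the two quantities agree up to a constant. *Does a probable concept always have a simple example?* Define the *gap exponent*

$$\gamma(C)=\limsup_{c\in C,\ \kappa(c)\to\infty}\frac{K_{\min}(c)-\kappa(c)}{\log\kappa(c)},$$

with value 0 if $\kappa$ is bounded on the nonempty concepts. For classes with a decidable consistency problem we prove the following.

| Class | Learning curve | Simplest example |
|---|---|---|
| finite Littlestone dimension | $O(\log N/N)$ | $\gamma\le2$ |
| finite VC dimension | $O(\log^3N/N)$ | $\gamma\le4$ |
| infinite VC dimension | no recursive rate | no recursive bound for the sets $c\,\Delta\, c'$ |

The first two rows are sharp. The values 2 and 4 are attained, and neither error bound can be divided by an unbounded nondecreasing recursive function.

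The closest earlier work concerns the companion question. Epstein and Levin [EL, Le], following Vereshchagin and Vitányi [VV], bound $K_{\min}(c)-\kappa(c)$ for finite $c$, up to logarithmic terms, by the information that $c$ has about the halting problem. That bound depends on the individual set. Ours is uniform over a class, whose members may be infinite and noncomputable. The results of Gács [G] and Andreev [An] say, in our terms, that the class of tails $\{x:x\ge a\}$ has $\gamma=1$.

Both questions lead to $\varepsilon$-nets. For a fixed distribution their worst-case size is $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ [HW, KPW]. But **m** can only be approximated from below, so its nets must be built while the distribution grows. Our upper bound uses the logarithmic method of Bentley and Saxe [BS], which was applied to nets in data streams in [BCEG]. The main contribution is the lower bound, which shows that both logarithms lost by that method are necessary.

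Other online versions of the net problem have been studied. In [ABDMNY] an adversary feeds points to a random sampler that cannot return to a rejected point. In [BDS] the points are fixed and the sets arrive. Here the class is known in advance, and any point may be taken at any time.

### 1.2. Basics of Nets

(1) The sample space is $\mathbb N$. A *concept* is a subset of $\mathbb N$. The *traces* of a class $C$ on a finite set $D$ are the sets $c\cap D$ with $c\in C$. If all subsets of $D$ are traces, $D$ is *shattered*. The *VC dimension* is the supremum of the sizes of shattered sets.

(2) We call $C$ *recursive* if its set of traces on $D$ can be computed from $D$. Equivalently, one can decide whether a labelled sample is consistent with some concept. The concepts themselves need not be computable. For instance, halfspaces with arbitrary real coefficients form a recursive class on the rational points of $\mathbb R^d$.

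(3) Put $C^\Delta=\{c\,\Delta\, c':c,c'\in C\}$. This class is recursive if $C$ is, and has finite VC dimension if $C$ does.

(4) An *$\varepsilon$-net* for $C$ under $P$ is a set that meets every $c\in C$ with $P(c)\ge\varepsilon$.

We use the following results of [VC, HW, BEHW].

**Net Theorem.** *For each $d$ there is a constant $a_d$ with the following property. Let $C$ have VC dimension at most $d$, let $P$ be a probability distribution with finite support, and let $0<\varepsilon\le1/2$.*

*(a) The support contains an $\varepsilon$-net of size at most $a_d\,\varepsilon^{-1}\log\varepsilon^{-1}$.*

*(b) For each integer $Q\ge a_d\,\varepsilon^{-2}\log\varepsilon^{-1}$, there is a sequence of $Q$ points of the support in which every $c\in C$ has relative frequency within $\varepsilon$ of $P(c)$.*

### 1.3. Outline of the Paper

Section 2 proves the upper bounds for finite VC dimension and treats infinite dimension. Section 3 contains the lower bound for growing nets, and uses no Kolmogorov complexity. Section 4 transfers it to **m**. Finite Littlestone dimension is treated in the Appendix.

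## 2. The Simplest Examples

**Notation.** Logarithms are binary, and $[T]=\{1,\dots,T\}$. Hidden constants may depend on the class and the reference machine, but never on the concept. A *semimeasure* is a nonnegative function on $\mathbb N$ with sum at most 1. It is *enumerable* if it can be effectively approximated from below.

We need the following standard facts [SUV, Chapter 4]. The enumerable semimeasure **m** dominates every enumerable semimeasure up to a constant factor. We have $\mathbf m(x)=\Theta(2^{-K(x)})$ and $\sum_x2^{-K(x)}\le1$. Finally, the sets $B_k=\{x:K(x)\le k\}$ are uniformly recursively enumerable (r.e.), and for large $k$ their sizes satisfy

$$N_k:=|B_k|=\Theta(2^{k-K(k)}).\tag{1}$$

In particular $N_{k+1}=O(N_k)$, $\log N_k=\Theta(k)$, and $k\le N_k\le2^k$ for large $k$.

**Definition.** Order $\mathbb N$ by increasing $K$, breaking ties by size. Then $S_N$ is the set of the first $N$ elements. Thus $S_{N_k}=B_k$.

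The simplest examples contain every effective list of examples, at the cost of a constant factor in their number.

**Lemma 1.** *Let $W_1,W_2,\dots$ be uniformly r.e. sets with $|W_k|\le2^{f(k)}$, where $f$ is a strictly increasing recursive function with positive integer values.*

*(i) There is a constant $a$ such that $W_k\subseteq S_N$ whenever $N\ge a2^{f(k)}$.*

*(ii) Every $x\in W_k$ has $K(x)\le f(k)+K(k)+O(1)$.*

**Proof.** (i) The pairs $(j,k)$ with $f(k)\le j-K(j)$ can be enumerated. For each such pair, give every element of $W_k$ mass $2^{-j-1}$. The mass spent for one $j$ is at most $2^{-K(j)}$, so this defines an enumerable semimeasure. Hence $W_k\subseteq B_{j+O(1)}$ for these pairs.

Given $k$, take the least such $j$. Since $K(j)=K(j-1)+O(1)$, we have $j-K(j)\le f(k)+O(1)$. Now apply (1).

(ii) For each $k$, give every element of $W_k$ mass $2^{-K(k)-f(k)}$. This too defines an enumerable semimeasure. □

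### 2.1. Finite VC Dimension

**Theorem 1.** *Let $C$ be a recursive class of finite VC dimension.*

*(i) $e_C(N)=O(\log^3N/N)$.*

*(ii) If $c\in C$ and $\mathbf m(c)\ge2^{-k}$ for an integer $k\ge1$, then*

$$K_{\min}(c)\le k+K(k)+3\log k+O(1).$$

*In particular, $\gamma(C)\le4$.*

**Proof.** Write **m** as the sum of a recursive sequence of rational point masses. Lay these end to end as half-open intervals starting at 0, and label each interval by its point. We call this the *table*. In the limit it covers $[0,\mathbf m(\mathbb N))$, and the part labelled $x$ has length $\mathbf m(x)$.

A *dyadic interval of level $j$* is an interval $[r2^{-j},(r+1)2^{-j})\subseteq[0,1)$ with $r$ an integer. Once such an interval $J$ is covered by a finite part of the table, we can compute the distribution $P_J$ of the label of a uniform point of $J$.

**Net Algorithm** (input $k$).

(1) Generate the table.

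(2) Whenever a dyadic interval $J$ of level $j\in[k+1]$ becomes covered, find a smallest $\varepsilon_j$-net under $P_J$ within the support of $P_J$, where $\varepsilon_j=2^{j-k-1}/(k+1)$.

(3) Enumerate this net into $W_k$.

Step (2) is effective because $C$ is recursive. By the Net Theorem, a net of level $j$ has $O(k^22^{k-j})$ points. There are $2^j$ intervals of level $j$, and $k+1$ levels. Thus $|W_k|=O(k^32^k)$.

**Claim.** $W_k$ meets every $c\in C$ with $\mathbf m(c)\ge2^{-k}$.

**Proof.** Let $z$ be the largest multiple of $2^{-k-1}$ strictly below $\mathbf m(\mathbb N)$. Then $[0,z)$ is covered at a finite stage, and its part labelled by elements of $c$ has length at least $2^{-k-1}$. The binary expansion of $z$ splits $[0,z)$ into at most $k+1$ dyadic intervals with levels in $[k+1]$. In one of them, say $J$ of level $j$, that part has length at least $2^{-k-1}/(k+1)$. So $P_J(c)\ge\varepsilon_j$. □

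Apply Lemma 1 with $f(k)=k+\lceil3\log k\rceil+b$ for a suitable constant $b$. This gives (ii), and $\gamma(C)\le4$ follows from $K(k)\le(1+o(1))\log k$.

For (i), run the algorithm for $C^\Delta$, and take the largest $k$ with $a2^{f(k)}\le N$. Then $e_C(N)\le2^{-k}=O(\log^3N/N)$. □

**Remark.** Part (i) bounds the error under every simple distribution as well. Under a fixed *computable* probability distribution $P$, the same examples do better. Approximate $P$ to within $2^{-k-1}$ in total variation by a rational distribution with finite support, and let $W_k$ be a single smallest $2^{-k-1}$-net for $C^\Delta$ in that support. Lemma 1 then gives $P$-error $O(\log N/N)$. Theorem 4 will therefore show that enumerable distributions have strictly worse learning curves than computable ones.

### 2.2. Infinite VC Dimension

**Theorem 2.** *Let $C$ be a recursive class of infinite VC dimension. Then $e_C(N)/\varphi(N)\to\infty$ for every positive rational-valued recursive function $\varphi$ that decreases to 0. Moreover, no nondecreasing recursive $F$ satisfies $K_{\min}(c)\le F(\lceil\kappa(c)\rceil)$ for all nonempty $c\in C^\Delta$.*

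**Proof.** For each $j$, search for a shattered set $D_j$ of size $2^{j+4}$. Spreading mass $\mathbf m(j)$ evenly over $D_j$ shows that each of its points has universal probability $\Omega(\mathbf m(j)/|D_j|)$.

By Hoeffding's inequality, at most a fraction $e^{-|D_j|/8}$ of the subsets of $D_j$ lie within Hamming distance $|D_j|/4$ of a given subset. A greedy choice therefore gives more than $2^{2^j}$ concepts that pairwise differ on at least a quarter of $D_j$. Since $|B_j|\le2^j$, two of them agree on $B_j$. Their difference $c_j$ satisfies

$$\mathbf m(c_j)=\Omega(\mathbf m(j)),\qquad K_{\min}(c_j)>j.$$

Given a large $N$, choose $r$ with $2^{-r}<\varphi(N)\le2^{1-r}$, and let $j$ be least with $\varphi(j)\le2^{-r}$. Then $j>N$, so $S_N\subseteq B_j$. Since $j$ is computable from $r$, we get $e_C(N)=\Omega(r^{-2})$. This proves the first assertion.

For the second, take $j=F(r)$ with $r$ large. Then $\kappa(c_j)\le2\log r+O(1)\le r$, while $K_{\min}(c_j)>F(r)$. □

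**Remark.** In Theorem 1 it is not enough that the concepts can be enumerated. Take consecutive disjoint intervals $D_j$ of size $2^{j+1}$. Let the concepts be $\emptyset$ and the sets obtained from $D_j$ by deleting the part of $B_j$ enumerated by some finite time. This r.e. class of finite sets has VC dimension 1. Yet it contains $D_j\setminus B_j$, which has both displayed properties of $c_j$.

## 3. Nets for a Growing Distribution

Two players know a concept class. In each round, Presenter shows some new examples. Then Marker may add arbitrary examples to a set $E$, which Presenter sees. Nothing is ever removed from $E$. At the end of each round, Marker wants $E$ to meet every concept that contains many presented examples.

For the gap exponent we need several thresholds at once, so we let Marker keep several sets.

**Notation.** Throughout this section $L$ is a sufficiently large integer, and

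$$T=4^L,\qquad n=2^{8L}.$$

A *scale* is an integer $s$ with $0\le s\le L/4$. Marker keeps one set $E_s$ for each scale. Put $h_s=2^sL^3/2048$. A concept is *$s$-large* if it has at least $h_s$ elements and all its elements have been presented.

**Theorem 3.** *From $L$ one can compute a class $C_L\ni\emptyset$ of VC dimension at most 2 on a finite domain, together with a strategy for Presenter that shows $n$ distinct examples in $T$ rounds, such that the following holds in every play and for every scale $s$. If finally $|E_s|\le2^{-s}n/48$, then at the end of some round an $s$-large concept is disjoint from the current $E_s$.*

Let $C^*$ be the union of the classes $C_L$, placed on consecutive disjoint intervals of $\mathbb N$. It is recursive and has VC dimension at most 2.

**Corollary.** *Suppose that rational point masses of total at most 1 arrive one at a time, chosen adaptively. A set, from which nothing may be deleted, must at all times meet every concept of current mass at least $\varepsilon$. For every class of finite VC dimension, $O(\varepsilon^{-1}\log^3\varepsilon^{-1})$ points suffice. For $C^*$, $\Omega(\varepsilon^{-1}\log^3\varepsilon^{-1})$ points are necessary.*

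**Proof.** The analysis of the Net Algorithm applies to every finite stage of any table, which gives the upper bound. For the lower bound, take the largest $L$ with $h_0/n\ge\varepsilon$, give each presented example mass $1/n$, and use scale 0. More than $n/48=\Omega(\varepsilon^{-1}\log^3\varepsilon^{-1})$ points are needed. □

**Motivation.** Presenter will assemble a concept from examples that are not yet marked. The danger is that they get marked later. But Marker has to spread a limited budget over $L$ orders of magnitude of delay, so a typical one receives a fraction $1/L$. At such a time scale, a set of about $L^2$ examples survives with probability $2^{-O(L)}$, and a polynomial population of candidates can absorb that loss. If the population is renewed continually from its survivors, the gains of the $L$ time scales add up to $L^3$.

The proof has three steps. We find suitable time scales, grow one population as a tree, and then combine many trees in a class of dimension at most 2.

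### 3.1. Quiet Blocks

At first there is one item per round, and Marker's moves are fixed in advance.

**Definition.** A *schedule* is a map $\pi:[T]\to[T]\cup\{\infty\}$ with $\pi(i)\ge i$. Item $i$ is marked at the end of round $\pi(i)$. Put $M_t=\{i:\pi(i)\le t\}$ for $0\le t\le T$. The schedule is *$s$-sparse* if $|M_T|\le2^{-s}T/24$.

A *block* is a set $\{r2^j+1,\dots,(r+1)2^j\}\subseteq[T]$ with $r,j$ nonnegative integers. It is *admissible* if its length is one of the $L$ numbers $2^L,\dots,2^{2L-1}$. For a scale $s$ and a set $G$ of admissible blocks with a common point, define

$$p_i=\lambda\sum_{I\in G,\ i\in I}\frac1{|I|},\qquad\text{where }\lambda=\frac{2^sL^2}{16}.\tag{2}$$

The blocks of $G$ have distinct lengths. Hence $p_i\le2\lambda/|I|$ if $I$ is the smallest block of $G$ containing $i$. Also $\sum_ip_i\le\lambda L$. Since $s\le L/4$, it follows that

$$\sum_ip_i^2\le2\lambda^2L\,2^{-L}\le L^52^{-L/2}.\tag{3}$$

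**Lemma 2.** *For every $s$-sparse schedule there are $\tau\in[T]$ and a set $G$ of admissible blocks containing $\tau$ such that*

$$\sum_{i\le\tau,\ i\notin M_\tau}p_i\ge4h_s,\tag{4}$$

$$\sum_{i:\ i\le t<\pi(i)\le\tau}p_i\le L/4\qquad\text{for every }t\le\tau.\tag{5}$$

**Proof.** Write $\sigma=2^s$. For $i\in M_T$, let $J(i)$ be the smallest block containing both $i$ and $\pi(i)$. For every block $I$ put

$$g(I)=\max_t\big|\{i\in I:\ i\le t<\pi(i),\ \pi(i)\in I\}\big|,\qquad u(I)=\sum_{i\notin I,\ \pi(i)\in I}\frac1{|J(i)|}.$$

Of the two halves of a block, call the one with smaller $g$ *light*, taking the left one in a tie.

**Claim 1.** $\sum_{I\text{ light}}g(I)\le|M_T|$.

**Proof.** Let $I$ have halves $I',I''$, and let $v(I)$ be the number of $i$ with $J(i)=I$. If $i$ is counted in $g(I)$ at time $t$ and $J(i)\ne I$, then both $i$ and $\pi(i)$ lie in the half that contains $t$. So $g(I)\le v(I)+\max(g(I'),g(I''))$. Equivalently,

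$$\min(g(I'),g(I''))\le v(I)+g(I')+g(I'')-g(I).$$

Sum over all blocks of length at least 2. The $g$-terms on the right telescope to $-g([T])$, since $g$ vanishes on singletons. The $v$-terms sum to at most $|M_T|$. □

**Claim 2.** $\sum_I|I|\,u(I)\le|M_T|$.

**Proof.** The blocks that contain $\pi(i)$ but not $i$ form a chain of proper subblocks of $J(i)$. Their lengths sum to less than $|J(i)|$. □

Call an admissible block *quiet* if it is light and satisfies

$$g(I)\le\frac{|I|}{\sigma L},\qquad u(I)\le\frac1{\sigma L},\qquad|I\cap M_T|\le\frac{|I|}4.$$

The light admissible blocks have total length $LT/2$. By Claim 1, those violating the first condition have total length at most $\sigma L|M_T|\le LT/24$. By Claim 2, the same bound holds for the second condition. Those violating the third have total length at most $4L|M_T|\le LT/6$.

So the quiet blocks have total length at least $LT/4$, and some $\tau$ lies in the right halves of at least $L/8$ of them. Let $G$ consist of the quiet blocks with $\tau$ in their right half.

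The left half of each $I\in G$ precedes $\tau$ and contains at least $|I|/4$ items that are never marked. The sum in (4) is therefore at least $(L/8)(\lambda/4)=4h_s$.

To prove (5), fix $t\le\tau$. Every block of $G$ is an interval containing $\tau$. So if it contains an $i$ occurring in the sum, it also contains $t$ and $\pi(i)$. Thus the sum is 0 unless some block of $G$ contains $t$. Let $I$ be the smallest such block. Every $i$ in the sum has $\pi(i)\in(t,\tau]\subseteq I$.

At most $g(I)$ of these $i$ lie in $I$, and each has $p_i\le2\lambda/|I|$. For each of the others, every block of $G$ containing $i$ contains $J(i)$, so $p_i\le2\lambda/|J(i)|$. The sum is at most

$$\frac{2\lambda\,g(I)}{|I|}+2\lambda\,u(I)\le\frac{4\lambda}{\sigma L}=\frac L4.\qquad□$$

### 3.2. Growing One Tree

**Definition.** A *builder* is a deterministic rule that grows a tree with root 0. In round $i\in[T]$ it chooses a parent for node $i$ among $0,\dots,i-1$, as a function of $M_0,\dots,M_{i-1}$. The *path* of a node consists of the node and its ancestors, with the root omitted. The builder *wins at scale $s$* if, for some $\tau$, a node $i\le\tau$ has a path of at least $h_s$ elements that is disjoint from $M_\tau$.

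**Lemma 3.** *For each scale $s$ there is a probability distribution on builders that wins at scale $s$ with probability at least $8^{-L}/2$ against every fixed $s$-sparse schedule.*

**Proof.** We describe a randomized procedure. Drawing all its random numbers in advance turns it into a distribution on builders.

**Tree Algorithm.**

(0) Guess uniformly a point $\tau\in[T]$ and a set of admissible lengths. Let $G$ consist of the blocks of those lengths that contain $\tau$, and define $p_i$ by (2). Give the root weight 1.

(1) In round $i$, call an earlier node *alive* if its path avoids $M_{i-1}$. The root is always alive. Let $Z$ be the total weight of the alive nodes.

(2) Choose the parent of $i$ among the alive nodes, with probability proportional to weight. Give node $i$ weight $p_iZ$.

Fix an $s$-sparse schedule. With probability at least $8^{-L}$, the guess is the pair supplied by Lemma 2. We condition on this and show that the builder wins with probability $1-o(1)$ as $L\to\infty$, uniformly in $s$ and in the schedule.

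For $0\le i\le t\le\tau$, let $Z_i^t$ be the total weight of those nodes among $0,\dots,i$ whose paths avoid $M_t$. The number $Z$ of round $i$ is $Z_{i-1}^{i-1}$. Put

$$A_i^t=\prod_{j\in[i]\setminus M_t}(1+p_j),\qquad Y_i^t=Z_i^t/A_i^t.$$

**Claim 1.** $\mathbf E\,Y_\tau^\tau=1$ and $\operatorname{Var}Y_\tau^\tau=o(1)$.

**Proof.** We have $Y_0^t=1$. Let $1\le i\le t$, and condition on the first $i-1$ rounds. If $i\in M_t$, then $Y_i^t=Y_{i-1}^t$. Otherwise

$$Z_i^t=Z_{i-1}^t+p_iZ_{i-1}^{i-1}\,\xi,$$

where $\xi$ indicates that the path of the chosen parent avoids $M_t$. All nodes with such paths are alive, because $M_{i-1}\subseteq M_t$. Hence $\xi=1$ with probability $Z_{i-1}^t/Z_{i-1}^{i-1}$.

In both cases the conditional mean of $Y_i^t$ is $Y_{i-1}^t$, and its conditional variance is at most

$$\frac{p_i^2\,Z_{i-1}^{i-1}Z_{i-1}^t}{(A_{i-1}^t)^2}=p_i^2\,Y_{i-1}^{i-1}\,Y_{i-1}^t\,\frac{A_{i-1}^{i-1}}{A_{i-1}^t}.$$

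The last quotient is the product of $1+p_j$ over the $j$ with $j\le i-1<\pi(j)\le t$. By (5) it is at most $e^{L/4}$.

Put $V_i=\max_{i\le t\le\tau}\mathbf E\,(Y_i^t)^2$. The Cauchy–Schwarz inequality gives $\mathbf E[Y_{i-1}^{i-1}Y_{i-1}^t]\le V_{i-1}$, so

$$V_i\le(1+e^{L/4}p_i^2)\,V_{i-1}.$$

By (3), $V_\tau\le\exp(L^5e^{L/4}2^{-L/2})$. This tends to 1, because $e^{1/4}<\sqrt2$. □

Let $Y'$ be the contribution to $Y_\tau^\tau$ of the nodes whose paths have fewer than $h_s$ elements.

**Claim 2.** $\mathbf E\,Y'=o(1)$.

**Proof.** Put $U=[\tau]\setminus M_\tau$. For $D\subseteq U$, let $w(D)$ be the weight of the node with path $D$, or 0 if there is no such node.

Let $D$ be nonempty, $i=\max D$, and $D'=D\setminus\{i\}$. A node with path $D'$, if present, is alive in round $i$. It is chosen with probability $w(D')/Z$, and then $w(D)=p_iZ$. So $\mathbf E\,w(D)=p_i\,\mathbf E\,w(D')$. By induction, $\mathbf E\,w(D)=\prod_{j\in D}p_j$. Therefore

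$$\mathbf E\,Y'=\frac{\sum_{D\subseteq U,\ |D|<h_s}\ \prod_{j\in D}p_j}{\prod_{j\in U}(1+p_j)}=\Pr(X<h_s),$$

where $X$ is a sum of independent bits with means $p_j/(1+p_j)$, $j\in U$. By (3) all $p_j\le1$, so (4) gives $\mathbf E X\ge2h_s$. Since $\operatorname{Var}X\le\mathbf EX$, Chebyshev's inequality gives $\Pr(X<h_s)\le2/h_s=o(1)$. □

With probability $1-o(1)$ we have $Y_\tau^\tau>1/2>Y'$. Then some node $i\le\tau$ has a path of at least $h_s$ elements that avoids $M_\tau$. □

### 3.3. Many Trees in One Class

Marker can adapt to the tree, whereas Lemma 3 concerns a fixed schedule. We therefore run so many builders that every schedule loses to one of them. Placing the builders on lines keeps the dimension small.

**Proof of Theorem 3.** Let $\mathbb F$ be the field with $q=2^{6L}$ elements, and identify $[T]$ with a subset of $\mathbb F$. The *grid* $[T]\times\mathbb F$ has $n$ points. A *line* is the graph over $[T]$ of a function $\ell(i)=\alpha i+\beta$. There are $q^2$ lines, each point lies on $q$ of them, and two lines share at most one point.

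A *grid schedule* assigns to each point $(i,y)$ a marking time in $\{i,\dots,T,\infty\}$. It induces a schedule on each line.

**Claim 1.** One can assign a scale and a builder to every line so that the following holds. For every $s$, and every grid schedule that marks at most $2^{-s}n/48$ points, the builder of some line of scale $s$ wins at scale $s$.

**Proof.** Independently for each line, choose a uniform scale and then a builder from Lemma 3. Fix $s$ and a grid schedule as in the claim. The average line carries at most $2^{-s}T/48$ marked points, so at least $q^2/2$ lines have $s$-sparse schedules. Each of these receives scale $s$ and wins with probability at least $8^{-L}/(2L)$. The probability that none does is at most

$$\exp\Big(-\frac{q^2}{4L\,8^L}\Big)=\exp\Big(-\frac{n\,2^L}{4L}\Big).$$

There are at most $L(T+1)^n=\exp(O(nL))$ pairs of a scale and a grid schedule. For large $L$, some assignment works for all of them. □

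There are finitely many assignments, so we can find one by exhaustive search. Fix it.

*The class.* A *history of length $t$* specifies, for each scale $s$, a chain $M_1^s\subseteq\dots\subseteq M_t^s$ of sets with $M_j^s\subseteq[j]\times\mathbb F$. Write $H|_j$ for the initial part of length $j$ of a history $H$.

The examples are the pairs $(H,y)$, where $y\in\mathbb F$ and $H$ is a history of length $i-1$ for some $i\in[T]$. Such an example *lies over* the grid point $(i,y)$.

Let $\ell$ be a line of scale $s$, and let $H$ have length $i-1$. Run the builder of $\ell$ on the marks that the sets $M_j^s$ of $H$ put on $\ell$. This determines a tree on $0,\dots,i$. Put

$$c(\ell,H)=\{(H|_{j-1},\ell(j)):\ j\text{ is on the path of }i\}.$$

Let $C_L$ consist of all these sets and $\emptyset$. It is fixed before play begins.

**Claim 2.** $C_L$ has VC dimension at most 2.

**Proof.** Suppose three examples are shattered. They lie in one concept $c(\ell,H)$, so they lie over points of $\ell$ with first coordinates $j_1<j_2<j_3$, and $j_1$ is an ancestor of $j_3$.

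Let $c(\ell',H')$ contain the second and third examples. Two points determine a line, so $\ell'=\ell$. The third example records its history, so $H'|_{j_3-1}=H|_{j_3-1}$. Hence the two trees agree up to node $j_3$, and $c(\ell',H')$ contains the first example too. This contradicts shattering. □

*The strategy.* In round $i$, Presenter shows the $q$ examples $(H,y)$, where $H$ is the history so far. After Marker's move, Presenter extends the history. The new set $M_i^s$ consists of the points of $[i]\times\mathbb F$ whose presented example is now in $E_s$.

Consider a completed play with $|E_s|\le2^{-s}n/48$. The sets $M_i^s$ define a grid schedule with at most that many marked points. Claim 1 covers every such schedule, however it arose. So for some line $\ell$ of scale $s$ and some $i\le\tau$, the path of $i$ has at least $h_s$ nodes, none of them marked at scale $s$ by round $\tau$. If $H$ is the history of the play, then $c(\ell,H|_{i-1})$ is $s$-large and disjoint from $E_s$ at the end of round $\tau$. □

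## 4. The Bounds Are Sharp

**Theorem 4.** *The recursive class $C^*$, of VC dimension at most 2, has the following properties.*

*(i) For all large $k$,*

$$e_{C^*}(N_k)=\Omega\Big(\mathbf m(k)\,\frac{\log^3N_k}{N_k}\Big).\tag{6}$$

*Consequently, for every unbounded nondecreasing recursive function $\varphi$,*

$$\limsup_{N\to\infty}\ e_{C^*}(N)\,\frac{N\varphi(N)}{\log^3N}=\infty,$$

*and for all large $N$,*

$$e_{C^*}(N)=\Omega\Big(\frac{\log^2N}{N(\log\log N)^2}\Big).$$

*(ii) $\gamma(C^*)=4$.*

**Proof.** We let Presenter play against the enumeration of the simple examples. Suppose we are given $L$, a set $\Sigma$ of scales, and r.e. sets $E_s$ for $s\in\Sigma$. The sets for the other scales stay empty.

**Waiting Algorithm.** Repeat the following for $T$ rounds.

(1) Present the examples prescribed by Theorem 3.

(2) Enumerate the sets $E_s$ until, for every $s\in\Sigma$, the enumerated part of $E_s$ meets all currently $s$-large concepts of $C_L$.

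(3) Take the enumerated parts as Marker's move.

The presented examples form a set of size at most $n$ that is r.e. uniformly in the data.

**Claim.** If $|E_s|\le2^{-s}n/48$ for some $s\in\Sigma$, then for some $s'\in\Sigma$ an $s'$-large concept is disjoint from the whole of $E_{s'}$.

**Proof.** By Theorem 3 the algorithm cannot complete all rounds. So it stays in step (2) of some round forever. There it waits for finitely many events, each of which is permanent once it occurs. One of them never occurs. □

(i) By (1), fix an integer $b$ with $N_k\le b\,2^{k-K(k)}$ for all $k$. Enumerate the pairs $(k,a)$ with $a\ge K(k)$. For each pair, take the least $L$ for which $C_L$ is defined and $n/48\ge b\,2^{k-a}$. Run the Waiting Algorithm with $\Sigma=\{0\}$ and $E_0=B_k$, and give each presented example mass $2^{-a-1}/n$.

The total mass is at most $\sum_k2^{-K(k)}\le1$. So **m** dominates the resulting semimeasure.

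Now take $a=K(k)$ with $k$ large. Then $n=\Theta(N_k)$ and $L=\Theta(\log N_k)$. The Claim gives a concept $c$ disjoint from $B_k=S_{N_k}$ with

$$\mathbf m(c)=\Omega(2^{-K(k)}L^3/n).$$

Since $c$ and $\emptyset$ agree on $S_{N_k}$, this proves (6).

Given $\varphi$ and a large $r$, let $k$ be least with $\varphi(k)\ge2^r$. Then $\mathbf m(k)=\Omega(r^{-2})$ and $\varphi(N_k)\ge2^r$, which gives the first consequence.

Given $N$, let $k$ be least with $N\le N_k$. Then $e_{C^*}(N)\ge e_{C^*}(N_k)$ and $N_k=O(N)$. The second consequence follows from $\mathbf m(k)=\Omega(1/(k\log^2k))$.

(ii) Here the same mass is used against all scales at once. The idea of summing Marker's costs over the scales comes from Gács's argument for tails [G], as presented in [An].

For each $L$, put $\theta=400/(nL)$, let $\Sigma$ contain all scales, and let

$$E_s=\{x:\ 2^{-K(x)}\ge2^s\theta\}.$$

Summing a geometric series for each $x$ gives

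$$\sum_s2^s\theta\,|E_s|\le2\sum_x2^{-K(x)}\le2.$$

There are more than $L/4$ scales. If each had $|E_s|>2^{-s}n/48$, the left side would exceed $400/192>2$. So the Claim applies.

Run the Waiting Algorithm for every $L$, giving each presented example mass $\mathbf m(L)/n$. This defines an enumerable semimeasure. For each $L$ we obtain a scale $s$ and a concept $c\in C_L$ with

$$\mathbf m(c)=\Omega\big(\mathbf m(L)\,2^sL^3/n\big),\qquad2^{-K_{\min}(c)}<400\cdot2^s/(nL).$$

Hence $\kappa(c)=O(L)$ and

$$K_{\min}(c)-\kappa(c)\ge4\log L-K(L)-O(1).$$

These concepts are pairwise disjoint, so $\kappa(c)\to\infty$ with $L$. Along the powers of two we have $K(L)=o(\log L)$. Thus $\gamma(C^*)\ge4$, and Theorem 1 gives equality. □

**Remark.** On $C^*$, for all large $N$, even the best pupil of the $N$ simplest examples has larger worst-case error than any consistent learner has, with high probability, after $N$ random examples from **m**. The ratio tends to infinity.

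## 5. Concluding Remarks

Among recursive classes, the simplest examples teach at a recursive rate exactly when the VC dimension is finite. In that case no assumption on the complexity of the target is needed, and the mass outside the sample costs only logarithmic factors. Those factors are unavoidable. The simplest examples are found by an enumeration, and an enumerable distribution can watch that enumeration and respond to it.

Our results count examples. They say nothing about running time, and $S_N$, like **m**, is not computable. The upper bound and (6) differ by the factor $\mathbf m(k)$. This rules out every improvement by an unbounded nondecreasing recursive factor, but does not determine the error at each individual $N$.

The class $C^*$ was built for the purpose. Do halfspaces in some fixed dimension already require $\varepsilon^{-1}\log^3\varepsilon^{-1}$ points in a growing net? Which numbers between 0 and 4 occur as gap exponents?

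## References

[AADDF] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson, Online learning and solving infinite games with an ERM oracle, Proceedings of the 36th Conference on Learning Theory, 2023.

[ABDMNY] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, Adversarial laws of large numbers and optimal regret in online classification, Proceedings of the 53rd ACM Symposium on Theory of Computing, 2021.

[An] M. Andreev, Busy beavers and Kolmogorov complexity, arXiv:1703.05170.

[AV] D. Aldous and U. Vazirani, "Go with the winners" algorithms, Proceedings of the 35th IEEE Symposium on Foundations of Computer Science, 1994. (The resampling of survivors in Section 3.2 is a weighted form of this idea.)

[BCEG] A. Bagchi, A. Chaudhary, D. Eppstein, and M. Goodrich, Deterministic sampling and range counting in geometric data streams, ACM Transactions on Algorithms, 3(2007).

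[BDS] S. Bhore, D. Dey, and S. Singh, Online epsilon net and piercing set for geometric concepts, arXiv:2410.07059.

[BEHW] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, Learnability and the Vapnik-Chervonenkis dimension, Journal of the ACM, 36(1989), pp. 929-965.

[BPS] S. Ben-David, D. Pál, and S. Shalev-Shwartz, Agnostic online learning, Proceedings of the 22nd Conference on Learning Theory, 2009.

[BS] J. Bentley and J. Saxe, Decomposable searching problems I: Static-to-dynamic transformation, Journal of Algorithms, 1(1980), pp. 301-358.

[EL] S. Epstein and L.A. Levin, Sets have simple members, arXiv:1107.1458.

[G] P. Gács, On the relation between descriptional complexity and algorithmic probability, Theoretical Computer Science, 22(1983), pp. 71-93.

[HLW] D. Haussler, N. Littlestone, and M. Warmuth, Predicting {0,1}-functions on randomly drawn points, Information and Computation, 115(1994), pp. 248-292.

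[HW] D. Haussler and E. Welzl, ε-nets and simplex range queries, Discrete and Computational Geometry, 2(1987), pp. 127-151.

[KPW] J. Komlós, J. Pach, and G. Woeginger, Almost tight bounds for ε-nets, Discrete and Computational Geometry, 7(1992), pp. 163-173.

[KS] A. Kozachinskiy and T. Steifer, Simple online learning with consistent oracle, arXiv:2308.08055.

[Le] L.A. Levin, Occam bound on lowest complexity of elements, arXiv:1403.4539.

[Lit] N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, Machine Learning, 2(1988), pp. 285-318.

[LV] M. Li and P.M.B. Vitányi, Learning simple concepts under simple distributions, SIAM Journal on Computing, 20(1991), pp. 911-935.

[PH] R. Parekh and V. Honavar, Learning DFA from simple examples, Machine Learning, 44(2001), pp. 9-35.

[SUV] A. Shen, V.A. Uspensky, and N. Vereshchagin, *Kolmogorov Complexity and Algorithmic Randomness*, American Mathematical Society, 2017.

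[VC] V.N. Vapnik and A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory of Probability and its Applications, 16(1971), pp. 264-280.

[VV] N. Vereshchagin and P. Vitányi, Rate distortion and denoising of individual data using Kolmogorov complexity, IEEE Transactions on Information Theory, 56(2010), pp. 3438-3454.

## Appendix: Finite Littlestone Dimension

The *Littlestone dimension* of a class is the least worst-case number of mistakes of a deterministic online predictor for it. It depends only on the traces on finite sets [Lit].

We use a theorem of Assos et al. [AADDF], in the form given by Kozachinskiy and Steifer [KS]. There is an online algorithm that makes $O(256^d)$ mistakes on any class of Littlestone dimension $d$, given an oracle that returns a member of the class consistent with any realizable sample.

**Theorem 5.** *Let $C$ be a recursive class of finite Littlestone dimension. Then $e_C(N)=O(\log N/N)$, and every $c\in C$ with $\mathbf m(c)\ge2^{-k}$, $k\ge1$, has*

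$$K_{\min}(c)\le k+K(k)+\log k+O(1).$$

*In particular, $\gamma(C)\le2$. Conversely, some recursive class $C$ of Littlestone dimension at most 2 has $\gamma(C)=2$ and $e_C(N_k)=\Omega(\mathbf m(k)\log N_k/N_k)$.*

**Proof.** *Upper bound.* Add to $C$ every set all of whose finite restrictions are traces of $C$. This changes no traces. In the enlarged class, the lexicographically least concept consistent with a realizable sample can be computed bit by bit. The cited theorem therefore gives a recursive predictor with some mistake bound $b\ge1$. We make it total by predicting 0 after an unrealizable sample.

By Lemma 1 it suffices to enumerate, for large $k$, a $2^{-k}$-net $W_k$ under **m** of size $O(k2^k)$, both for $C$ and for $C^\Delta$. Fix one of these two classes. It has finite VC dimension.

Put $Q=2^{3k}$. Whenever a dyadic interval $J$ of level $k+2$ in the table becomes covered, find $Q$ points whose frequencies approximate $P_J$ to within $2^{-k-2}$ on the class. They exist by part (b) of the Net Theorem. Concatenating these lists gives an effective stream of at most $R=2^{k+2}Q$ terms.

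If $\mathbf m(c)\ge2^{-k}$, then $\sum_JP_J(c)\ge3$, while the approximation errors sum to at most 1. So at least $2Q$ terms of the stream lie in $c$.

We now use the experts of [BPS]. For each set of at most $b$ positions in $[R]$, one expert runs the predictor on the stream, flips the prediction at those positions, and feeds each resulting bit back as the true label. For $C^\Delta$, use the exclusive-or of two experts. There are at most $X=(R+1)^{2b}$ experts, and the labels of each concept are reproduced by one of them.

Put $\eta=4\lceil\log X\rceil/Q$ and $\beta=2^{-k-3}$. For large $k$ we have $\eta\le1$. The following weighting is similar to the test in [Le].

**Selection Algorithm.** Give every expert weight 1. For each term of the stream, as long as the total weight is positive:

(1) If the experts saying 1 hold at least a fraction $\beta$ of the weight, put the term into $W_k$ and set their weights to 0.

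(2) Otherwise, multiply their weights by $1+\eta$.

After $r$ insertions the total weight is at most

$$Xe^{\eta\beta R-\beta r}=Xe^{\eta Q/2-\beta r}.$$

A positive total weight is at least 1. Hence $|W_k|\le1+(\ln X+\eta Q/2)/\beta=O(k2^k)$.

If a concept of mass at least $2^{-k}$ missed $W_k$, its expert would reach weight at least $(1+\eta)^{2Q}\ge e^{\eta Q}>Xe^{\eta Q/2}$. This is impossible, so $W_k$ is a net.

*Lower bound.* This is a version with several scales of the static lower bound in [KPW]. Take the grid of Section 3.3 itself as the domain. Independently for each line, choose a uniform scale $s$ and one concept, a uniform set of $2^sL\le T/2$ points of the line.

Fix $s$ and a set $E$ of at most $2^{-s}n/48$ grid points. At least half the lines carry at most $2^{-s}T/24$ points of $E$. Each such line receives scale $s$ and a concept missing $E$ with probability at least

$$L^{-1}\big(1-2^{-s}/12\big)^{2^sL}\ge L^{-1}2^{-L}.$$

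The union bound from Claim 1 of Theorem 3 gives one choice of concepts that works for all $s$ and $E$. So the conclusion of Theorem 3 holds with a single round, and with $2^sL$ in place of $h_s$.

Take the disjoint union over $L$, together with $\emptyset$. Two concepts share at most one point, so two distinct positive examples identify the target. A predictor that says 0 on unseen points until then makes at most two mistakes. The proof of Theorem 4 now applies with $L$ in place of $L^3$. It gives the stated bound on $e_C(N_k)$ and gap exponent 2. □
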